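# Gauss-Markov Tail Bounds for Non-Gaussian Time-Correlated Errors with Reversible Markov Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**—Integrity requirements concern tail probabilities, but for a non-Gaussian sensor error, a bound on the power spectral density (PSD) controls only variances. We consider errors that are functions of a hidden, stationary, reversible Markov process. We replace the PSD with a *tail spectral density*, the sub-Gaussian variance of the error at each frequency. In continuous time, we prove that a first-order Gauss-Markov process (GMP) bounds the moment generating function of every linear estimation error if and only if it bounds this density at zero frequency and in the high-frequency limit. The Kalman filter covariance then gives a Chernoff bound on integrity risk, with no further inflation. This property is special to first-order models. A stationary model with a regular PSD can be validated one frequency at a time exactly when its PSD lies above the GMP with the same two asymptotes. For sums of $n$ GMPs, the worst-case variance inflation that restores the guarantee lies between $n$ and $1+\pi^2(n-1)$. We also give discrete-time and non-stationary first-order bounds.

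## I. Introduction

A navigation system used for safety of life must bound the probability of a large estimation error. For independent measurement errors, this is done by cumulative distribution function (CDF) overbounding [1], [2], which accommodates non-Gaussian distributions. A Kalman filter (KF) combines errors that are dependent over time, with weights of both signs, and these theorems no longer apply.

Time correlation has mainly been handled through second moments. In [3], a model whose PSD exceeds that of the actual error is shown to bound the estimation error variance. GMP models for an uncertain time constant $\tau\in[\tau_{\min},\tau_{\max}]$ are derived in [4] and [5]. García Crespillo, Joerger and Langel [5] observe that two constraints, at zero and at infinite frequency, determine the tightest stationary GMP. They also reduce its initial variance. In [6], GMP bounds are fitted to periodogram distributions.

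A variance bound gives a Gaussian tail bound only under further assumptions. The correlated non-Gaussian overbounds of [7]–[9] assume spherical symmetry of the joint distribution, up to a linear map. This excludes errors as simple as a sinusoid with a diffusing phase.

In probability theory, deviation bounds for time averages of Markov processes follow from Feynman-Kac estimates [10], [11]. Gaussian bounds for increments and currents of reversible diffusions are given in [12]–[14]. We combine these two techniques with the reflection argument behind the chessboard estimates of statistical mechanics [15]. To our knowledge, this literature contains no frequency-domain criterion that covers all linear estimators.

In this paper, we determine when frequency-domain overbounding is valid for sub-Gaussian tail bounds. We assume that the error is a function of a stationary reversible Markov process, whose state space and dynamics may be unknown. There are three main results.

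1. For a first-order GMP, the two limiting constraints of [5], imposed on tails instead of variances, are necessary and sufficient (Theorem 1).
2. A model with a regular PSD can be validated frequency by frequency only if it lies above such a GMP. In particular, no sum of GMPs with two or more distinct time constants can (Theorem 4).
3. For sums of $n$ GMPs, an inflation of order $n$ is sufficient and, in the worst case, necessary (Theorem 5).

Sections II, III and IV treat the continuous-time, discrete-time and non-stationary first-order models. Section V addresses higher-order models, Section VI gives an example, and Section VII concludes. The longer proofs are in the appendices.

## II. Stationary Continuous-Time Tail Bound

### A. Problem Formulation

Let $(X_t)_{t\in\mathbb R}$ be a stationary Markov process on a Polish space, with càdlàg paths and marginal law $\mu$. We assume that it is reversible, so that its transition operators $P_t$ are self-adjoint on $L^2(\mu)$. A *reversible error* is a process $a(t)=f(X_t)$, where $f\in L^2(\mu)$ has zero mean. Examples are nonlinear functions of independent GMPs, stationary scalar diffusions, and two-state switching errors.

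We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and for the operator norm. The Dirichlet form of $X$ is
$$\mathcal E(g,k)=\lim_{\delta\to0}\frac1{2\delta}E\big[(g(X_\delta)-g(X_0))(k(X_\delta)-k(X_0))\big].$$
Its domain $\mathcal D$ is stable under Lipschitz maps, and the bounded elements of $\mathcal D$ form an algebra [16].

A Gaussian model with covariance $K$ *tail-bounds* $a$ if, for all finite sets of times and weights,
$$E\exp\sum_i h_ia(t_i)\le\exp\Big(\frac12\sum_{i,j}h_ih_jK(t_i,t_j)\Big).\tag{1}$$
For bounded continuous $K$, mean-square limits and Fatou's lemma extend (1) to integrals $\int ha\,dt$.

Consider a linear estimator whose gains do not depend on the data, such as a KF with augmented error states. Its error $e$ in a state of interest is a linear functional of the error sources. Suppose that these sources, including the initial error, are independent and are each tail-bounded by their models. If $\hat\sigma_e^2$ is the variance of $e$ under the models, Chernoff's inequality gives
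$$\Pr(|e|\ge x)\le2\exp\big(-x^2/2\hat\sigma_e^2\big)\quad\text{for all }x\ge0.\tag{2}$$
This is weaker than a Gaussian CDF overbound, but only slightly at integrity risk levels. At $10^{-7}$, the protection level is $5.80\hat\sigma_e$ instead of $5.33\hat\sigma_e$.

We define the *tail spectral density* (TSD) of $a$ as
$$S^\star(\omega)=\sup_{\theta\ne0}\ \limsup_{T\to\infty}\ \frac{2\ln E\exp\big(\theta\int_0^T\cos(\omega t)a(t)\,dt\big)}{\theta^2\int_0^T\cos^2(\omega t)\,dt}.\tag{3}$$
Let $S$ be a bounded continuous PSD, and let $h(t)=\sum_kh_ke^{i\omega_kt}$ be a real finite sum with distinct frequencies. By Fejér's theorem, the variance under the model $S$ satisfies
$$\frac1T\operatorname{Var}_S\int_0^Tha\,dt\ \longrightarrow\ \sum_k|h_k|^2S(\omega_k).\tag{4}$$
Thus $S^\star=S$ for a Gaussian error with PSD $S$. For any error, $S^\star\le S$ is necessary for $S$ to tail-bound $a$. We ask when it is sufficient. Superposition does not answer this question, because the frequency components of a non-Gaussian error are dependent.

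### B. Continuous-Time Model Derivation

For $s,q>0$, consider the GMP with
$$\hat S(\omega)=\Big(\frac1s+\frac{\omega^2}q\Big)^{-1},\qquad\hat\tau=\sqrt{s/q},\qquad\hat\sigma^2=\tfrac12\sqrt{sq}.\tag{5}$$
Write $\Delta_\delta=a(\delta)-a(0)$. We say that $a$ has *volatility at most* $q$ if, along some sequence $\delta\to0$,
$$E\Delta_\delta^4=O(\delta^2),\qquad\limsup\ \delta^{-1}E[w(X_0)\Delta_\delta^2]\le q\,Ew(X_0)\tag{6}$$
for every bounded $w\ge0$. For a $C^1$ function of GMPs and Brownian motions with bounded gradient, this just means that the quadratic variation of $a$ grows at a rate of at most $q$.

**Theorem 1.** *For a reversible error $a$, the following are equivalent.*

*(a) The GMP (5) tail-bounds $a$.*

*(b) $S^\star(0)\le s$ and $\liminf_{\omega\to\infty}\omega^2S^\star(\omega)\le q$.*

*(c) $S^\star(0)\le s$ and $a$ has volatility at most $q$.*

That (a) implies (b) follows from (4). Appendix A shows that (b) implies (c). To prove that (c) implies (a), we need two lemmas.

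For a functional $\Phi$ of the path on $[0,\delta]$, define
$$\mathcal T_\Phi g(x)=E[e^\Phi g(X_\delta)\mid X_0=x].$$
Let $\bar\Phi$ be the same functional evaluated on the reversed path.

**Lemma 1.** *Let $\Psi_N$ be the sum of $\Phi,\bar\Phi,\Phi,\dots$ over $2N$ consecutive intervals of length $\delta$. Then $\|\mathcal T_\Phi\|^2\le\limsup_N(Ee^{\Psi_N})^{1/N}$.*

*Proof.* By monotone convergence we may replace $\Phi$ with $\min(\Phi,M)$, so that $\mathcal T=\mathcal T_\Phi$ is bounded. Reversibility gives $\mathcal T^*=\mathcal T_{\bar\Phi}$. For bounded $g$ with $\|g\|=1$, the spectral theorem and the Markov property give
$$\|\mathcal T^*g\|^{2N}\le\langle g,(\mathcal T\mathcal T^*)^Ng\rangle\le\|g\|_\infty^2\,Ee^{\Psi_N}.$$
Take $N$th roots and use the density of bounded functions. ∎

Reflecting a constant gives a constant, and reflecting a half-period of a cosine gives the whole cosine. Lemma 1 therefore yields
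$$\|\mathcal T_\Phi\|\le\begin{cases}e^{\theta^2\delta S^\star(0)/2},&\Phi=\theta\int_0^\delta a\,dt,\\[2pt] e^{\theta^2\delta S^\star(\omega)/4},&\Phi=\theta\int_0^\delta\cos(\omega t)\,a\,dt,\quad\delta=\pi/\omega.\end{cases}\tag{7}$$

The next lemma shows that the contributions of averages and increments add as if they were independent. We define $\int v\,db=[vb]-\int b\,dv$.

**Lemma 2.** *Let $b_1=f_1(X)$ and $b_2=f_2(X)$ be reversible errors driven by the same $X$. Suppose that the TSD of $b_1$ at zero is at most $s$, and that $b_2$ has volatility at most $q$. Then, for all $u,v$ of bounded variation on $[T_0,T_1]$ and all $g\ge0$,*
$$E\Big[g(X_{T_0})\exp\Big(\int ub_1\,dt+\int v\,db_2\Big)\Big]\le\|g\|\exp\Big(\frac12\int(su^2+qv^2)\,dt\Big).\tag{8}$$

*Proof.* It suffices to show, for constants $u$ and $v$, that
$$\|\mathcal T_\Phi\|\le e^{t(su^2+qv^2)/2},\qquad\Phi=u\int_0^tb_1\,dr+v\,(b_2(t)-b_2(0)).\tag{9}$$
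Multiplying these operators proves (8) for step functions. Mean-square limits and Fatou's lemma give the general case.

Put $V=\min(uf_1,M)$, and let $\phi$ be $f_2$ clipped to $[-M,M]$. Taking $w=1$ in (6) shows that $f_2\in\mathcal D$, so $\phi\in\mathcal D$. The operators $F_t=\mathcal T_{\int_0^tV(X_r)dr}$ form the self-adjoint semigroup of the form $\mathcal E(g,g)-\int Vg^2d\mu$. This is the Feynman-Kac formula, extended from bounded $V$ by monotone convergence of forms. By (7), $\|F_t\|\le e^{tsu^2/2}$. Hence, for bounded $g\in\mathcal D$,
$$\int Vg^2d\mu-\mathcal E(g,g)\le\tfrac12su^2\|g\|^2.$$

If also $g\ge0$, expanding the definition of $\mathcal E$ gives
$$\mathcal E(g,g)-\mathcal E(e^{-v\phi}g,e^{v\phi}g)=\lim_{\delta\to0}\delta^{-1}E\big[g(X_0)g(X_\delta)(\cosh v\eta-1)\big],$$
where $\eta=\phi(X_\delta)-\phi(X_0)$. Let $\Delta_\delta$ be the increment of $b_2$. Since $|\eta|\le\min(|\Delta_\delta|,2M)$, we have $\cosh v\eta-1\le\frac12v^2\Delta_\delta^2+C\Delta_\delta^4$. Use $2g(X_0)g(X_\delta)\le g(X_0)^2+g(X_\delta)^2$, reversibility and (6). The limit is then at most $\frac12qv^2\|g\|^2$.

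Following Davies [12], take a bounded $g_0\ge0$ and set $g_t=e^{-v\phi}F_t(e^{v\phi}g_0)$. For $t>0$, this function is bounded, nonnegative and in $\mathcal D$. Therefore
$$\frac12\frac d{dt}\|g_t\|^2=\int Vg_t^2d\mu-\mathcal E(e^{-v\phi}g_t,e^{v\phi}g_t)\le\frac12(su^2+qv^2)\|g_t\|^2.$$
Integrating, and letting $M\to\infty$ with Fatou's lemma, proves (9). ∎

### C. Proof for All Estimators

Assume (c). Let $K(t,t')=\hat\sigma^2e^{-|t-t'|/\hat\tau}$ and $m(t)=\sum_ih_iK(t,t_i)$. In the sense of distributions,
$$m/s-m''/q=\sum_ih_i\delta_{t_i}.$$
Set $u=m/s$ and $v=m'/q$. On an interval $[T_0,T_1]$ with all $t_i$ in its interior, integration by parts gives
$$\begin{aligned}\int ua\,dt+\int v\,da&=\sum_ih_ia(t_i)+[va]_{T_0}^{T_1},\\ \int(su^2+qv^2)\,dt&=\sum_{i,j}h_ih_jK(t_i,t_j)+[vm]_{T_0}^{T_1}.\end{aligned}\tag{10}$$
Apply (8) with $b_1=b_2=a$ and $g=1$, and let $T_0\to-\infty$, $T_1\to\infty$. The boundary terms vanish, and Fatou's lemma gives (1). This proves (a). ∎

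The GMP (5) is itself a reversible error satisfying (b). No model of any order can therefore report a smaller variance, for any estimator, and remain valid for all errors satisfying (b).

The proof also covers dependent channels. Let $\mathbf a=\mathbf f(X)$ be a vector. Suppose that each $\mathbf c^T\mathbf a$ satisfies (b) with $s=\mathbf c^T\mathbf S_0\mathbf c$ and $q=\mathbf c^T\mathbf S_\infty\mathbf c$, where both matrices are positive definite. A linear change of coordinates makes both diagonal. The exponent in (9), for $b_1=\mathbf u^T\mathbf a$ and $b_2=\mathbf v^T\mathbf a$, is then a sum over coordinates, and (10) applies to each. Thus the PSD matrix $(\mathbf S_0^{-1}+\omega^2\mathbf S_\infty^{-1})^{-1}$ tail-bounds $\mathbf a$.

## III. Stationary Discrete-Time Tail Bound

Condition (6) excludes jumps, which can be handled in discrete time. Let $a_n=f(X_n)$, where $X_n$ is a stationary reversible Markov chain and $f\in L^2(\mu)$. Define
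$$\Lambda(u,v)=\limsup_{N\to\infty}\frac1N\ln E\exp\sum_{n=0}^N\big(u+(-1)^nv\big)a_n,$$
with the first and last terms of the sum halved. This is a joint test of the zero and Nyquist frequencies. For $s_0,s_\pi>0$, consider the PSD
$$\hat S_d(\Omega)=\Big(\frac{\cos^2(\Omega/2)}{s_0}+\frac{\sin^2(\Omega/2)}{s_\pi}\Big)^{-1},\qquad|\Omega|\le\pi.\tag{11}$$
It describes a GMP with variance $\sqrt{s_0s_\pi}$ and one-step correlation $(\sqrt{s_0}-\sqrt{s_\pi})/(\sqrt{s_0}+\sqrt{s_\pi})$.

**Theorem 2.** *The GMP (11) tail-bounds $(a_n)$ if and only if $\Lambda(u,v)\le\frac12(s_0u^2+s_\pi v^2)$ for all $u,v$.*

*Proof.* Necessity follows from the discrete form of (4). For sufficiency, set
$$\Phi_n=\tfrac12(u_n+v_n)a_n+\tfrac12(u_n-v_n)a_{n+1}.$$
Lemma 1 gives $\|\mathcal T_{\Phi_n}\|\le e^{\Lambda(u_n,v_n)}$. Given finitely supported weights $h$, let $m=Kh$, where $K$ is the model covariance. Choose
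$$u_n=\frac{m_n+m_{n+1}}{2s_0},\qquad v_n=\frac{m_n-m_{n+1}}{2s_\pi}.$$
By (11), $\sum\Phi_n=\sum h_na_n$ and $\sum(s_0u_n^2+s_\pi v_n^2)=h^TKh$. Multiply the operator bounds over $|n|\le N$ and let $N\to\infty$. ∎

## IV. Non-Stationary Tail Bound

We return to continuous time. A snapshot bound on the error allows a smaller initial variance.

**Theorem 3.** *Let $a$ satisfy the equivalent conditions of Theorem 1, and suppose that $Ee^{\theta a(0)}\le e^{\sigma^2\theta^2/2}$ for all $\theta$. Then $a$ is tail-bounded on $[0,\infty)$ by the GMP (5) started with variance*
$$\sigma_0^2=\frac{2\sigma^2\hat\sigma^2}{\sigma^2+\hat\sigma^2}.\tag{12}$$

*Proof.* The covariance of this model is
$$K(t,t')=\hat\sigma^2e^{-|t-t'|/\hat\tau}+(\sigma_0^2-\hat\sigma^2)e^{-(t+t')/\hat\tau}.$$
By continuity, we may assume that all $t_i>0$. Define $m,u,v$ as in Section II-C, so that (10) holds with $T_0=0$. With $c=\sum h_ie^{-t_i/\hat\tau}$, we have $m(0)=\sigma_0^2c$ and $v(0)=(1-\sigma_0^2/2\hat\sigma^2)c$. Hence (12) gives $m(0)=2\sigma^2v(0)$.

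Take $g=e^{v(0)f}$ in (8). This cancels the term $-v(0)a(0)$ in (10). Moreover,
$$\ln\|g\|\le\sigma^2v(0)^2=\tfrac12v(0)m(0),$$
which is offset by the other boundary term at zero. Let $T_1\to\infty$. ∎

From here on we use the entropy inequality
$$E_QY\le H(Q)+\ln Ee^Y,\tag{13}$$
where $H(Q)$ is the relative entropy of a law $Q$ with respect to the true law.

**Corollary 1.** *Let a reversible error satisfy the snapshot bound of Theorem 3 and have volatility at most $2\sigma^2/\tau_{\min}$. Suppose that $X$ satisfies the logarithmic Sobolev inequality $\int g^2\ln g^2d\mu\le2\tau_{\max}\mathcal E(g,g)$ for $\|g\|=1$. Then Theorems 1 and 3 apply with*
$$\hat\tau=\sqrt{\tau_{\min}\tau_{\max}},\qquad\hat\sigma^2=k\sigma^2,\qquad\sigma_0^2=\frac{2k}{1+k}\sigma^2,\qquad k=\sqrt{\frac{\tau_{\max}}{\tau_{\min}}}.\tag{14}$$

*Proof.* As in [10], apply (13) to $Q=g^2\mu$ and $Y=2\tau_{\max}V$, with $V=\min(uf,M)$. This gives $\int Vg^2d\mu-\mathcal E(g,g)\le\tau_{\max}\sigma^2u^2$, and so $\|F_t\|\le e^{t\tau_{\max}\sigma^2u^2}$. Letting $M\to\infty$ yields $S^\star(0)\le2\sigma^2\tau_{\max}$. Condition (c) holds. ∎

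The parameters (14) are those of [5], with the initial variance taken in the limit of fast sampling. That model thus bounds tails for many non-Gaussian errors, without modification. For instance, let $\boldsymbol\xi$ be a vector of independent unit-variance GMPs with time constants in $[\tau_{\min},\tau_{\max}]$. By the Gaussian concentration and logarithmic Sobolev inequalities [17], the corollary covers every zero-mean error $F(\boldsymbol\xi(t))$ with $F\in C^1$ and $|\nabla F|\le\sigma$.

## V. Higher-Order Models

For Gaussian errors, states can be added to a model to follow the spectrum more closely. We now show that this is unsafe for tails.

Call a PSD $S$ *regular* if it is even, positive, bounded, continuous and integrable, and if
$$q=\liminf_{\omega\to\infty}\omega^2S(\omega)\in(0,\infty].$$
Call it *certifiable* if it tail-bounds every reversible error with $S^\star\le S$.

**Theorem 4.** *A regular PSD is certifiable if and only if*
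$$S(\omega)\ge\Big(\frac1{S(0)}+\frac{\omega^2}q\Big)^{-1}\quad\text{for all }\omega.\tag{15}$$
*If (15) fails, there is a reversible error with Gaussian marginals, whose PSD and TSD are both at most $S$, for which some linear combination of samples violates (2) for all large $x$.*

If (15) holds, integrability forces $q<\infty$, and Theorem 1 shows that $S$ is certifiable. The converse is proved in Appendix B.

Now let $S$ be a sum of $n$ GMP spectra with distinct time constants. As a function of $\omega^2$, it decreases between its poles and has $n-1$ simple zeros $-z_j^2$. The residues of $1/S$ at these zeros are negative, so
$$\frac1{S(\omega)}=\frac1{S(0)}+\frac{\omega^2}q+\sum_{j=1}^{n-1}\frac{d_j\,\omega^2}{\omega^2+z_j^2},\qquad d_j>0.\tag{16}$$
Thus (15) fails whenever $n\ge2$, and such a model has to be inflated.

**Theorem 5.** *Let $\kappa_n$ be the least constant such that $\kappa_nS$ tail-bounds $a$ whenever $S$ is a sum of $n$ GMP spectra and $a$ is a reversible error with $S^\star\le S$. Then*
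$$n\le\kappa_n\le1+\pi^2(n-1).\tag{17}$$

The upper bound is proved in Appendix C and the lower bound in Appendix D. These results concern a model validated against the total error. If the error is known to be a sum of independent reversible parts, Theorem 1 can be applied to each part without inflation.

## VI. Example Kalman Filter Implementation

Consider the multipath-like error $a(t)=\sqrt2\,\sigma\cos\varphi(t)$, where $\varphi$ is a stationary Brownian motion on the circle with variance rate $2/\tau$. Its autocovariance is $\sigma^2e^{-|t|/\tau}$, so second moments cannot distinguish it from a GMP.

As in [5], a vehicle moves at constant velocity along a line. We use diffuse priors and take $a$ as the only measurement error. After two position measurements $\delta$ apart, the velocity error is $\Delta_\delta/\delta$. Divided by its standard deviation, it converges in law as $\delta\to0$ to $\sqrt2\sin(\varphi)\,W$, where $W$ is an independent standard normal variable. Since $|\sin\varphi|\ge\cos(\pi/12)$ with probability $1/6$,
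$$\Pr\big(|\sqrt2\sin(\varphi)W|>5.33\big)\ge\tfrac16\Pr(|W|>3.91)>1.5\times10^{-5}.$$
A Gaussian analysis with the exact PSD reports $10^{-7}$. It understates the risk by a factor of more than 150.

Corollary 1 gives a valid model. The snapshot bound holds because $I_0(\sqrt2\sigma\theta)\le e^{\sigma^2\theta^2/2}$, where $I_0$ is the modified Bessel function. The logarithmic Sobolev inequality on the circle [17] gives $\tau_{\max}=\tau$. The quadratic variation rate is $4\sigma^2\sin^2\varphi/\tau$, which gives $\tau_{\min}=\tau/2$. Hence
$$\hat\tau=\tau/\sqrt2,\qquad\hat\sigma^2=\sqrt2\,\sigma^2,\qquad\sigma_0^2=(4-2\sqrt2)\,\sigma^2.$$
A KF with these parameters satisfies (2) at every epoch and for every measurement schedule.

Neither parameter in (5) can be reduced here. The value $s=2\sigma^2\tau$ is the true PSD at zero, and $q=4\sigma^2/\tau$ is forced by Theorem 1(c). The least stationary first-order tail bound therefore doubles the PSD at high frequency and leaves it unchanged at zero.

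## VII. Conclusion

For continuous-time errors driven by a stationary reversible Markov process, two limiting conditions decide whether a first-order GMP bounds the moment generating functions of all linear estimation errors. Among regular spectra, frequency-by-frequency validation supports no tighter model. For sums of $n$ GMPs, it costs a worst-case inflation of order $n$.

The TSD concerns all amplitudes, so, like a CDF overbound, it cannot be established from a finite record without assumptions on the far tails. We have not addressed its estimation, non-reversible errors, or the exact value of $\kappa_n$ for $n\ge2$.

## Appendix A: High-Frequency Limit and Volatility

We prove that (b) implies (c). Let $\omega\to\infty$ along a sequence with $\omega^2S^\star(\omega)\le q+o(1)$. Put $\delta=\pi/\omega$ and
$$U(r)=\omega\int_0^\delta\cos(\omega t)\,a(r+t)\,dt,\qquad U=U(0).$$
By (7),
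$$\|\mathcal T_{vU}\|\le\exp\big(v^2\delta(q+o(1))/4\big)\quad\text{for all }v.\tag{18}$$

*Step 1: Moments.* Fix $t>0$ and let $N=\lfloor t/\delta\rfloor$. Integration by parts gives
$$\frac1\delta\int_0^\delta\sum_{n=0}^{N-1}U(r+n\delta)\,dr=\frac1\delta\int_0^\delta\sin(\omega r)\,[a(r)-a(r+N\delta)]\,dr.$$
The right side tends to $-(2/\pi)\Delta_t$ in mean square. Jensen's inequality, (18) and Fatou's lemma give $E\exp(2v\Delta_t/\pi)\le\exp(v^2qt/4)$ for all $v$. This bound and (18) imply
$$E\Delta_t^2\le Ct,\qquad E\Delta_t^4\le Ct^2,\qquad EU^4\le C\delta^2.$$
In particular $f\in\mathcal D$, and the spectral theorem gives $\|P_tf-f\|=o(\sqrt t)$.

*Step 2: A local bound on $U$.* Let $g\in\mathcal D$ be bounded and nonnegative. Averaging (18) over $\pm v$ gives
$$E\big[g(X_0)g(X_\delta)(1+\tfrac12v^2U^2)\big]\le\|g\|^2\exp\big(v^2\delta(q+o(1))/4\big).$$
Also $E[g(X_0)g(X_\delta)]\ge\|g\|^2-\delta\mathcal E(g,g)$. Subtract, divide by $v^2\delta/2$, let $\delta\to0$, and then let $v\to\infty$. This gives
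$$\limsup\ \delta^{-1}E[g(X_0)g(X_\delta)U^2]\le\tfrac12q\|g\|^2.$$
Since $U^2/\delta$ is bounded in $L^2$, we may replace $g(X_\delta)$ with $g(X_0)$. For the same reason, we may take $g=P_\epsilon\sqrt w$ and let $\epsilon\to0$. For every bounded $w\ge0$, we obtain
$$\limsup\ \delta^{-1}E[w(X_0)U^2]\le\tfrac12q\,Ew(X_0).\tag{19}$$

*Step 3: From $U$ to increments.* Let $D(r)=E[w(X_0)\Delta_r^2]$. Uniformly over $0\le r\le r'\le\delta$,
$$E[w(X_0)(a(r')-a(r))^2]=D(r'-r)+o(\delta).$$
This follows from the fourth-moment bound and the convergence $w(X_r)\to w(X_0)$ in $L^2$. By the Markov property,
$$E[w(X_0)\Delta_r(a(r')-a(r))]=E[w(X_0)\Delta_r\,(P_{r'-r}f-f)(X_r)]=o(\delta).$$
Hence $D(r')=D(r)+D(r'-r)+o(\delta)$. It follows that $D(x\delta)=xD(\delta)+o(\delta)$ for rational $x\in[0,1]$. Since $0\le D(r)\le Cr$, this extends to every $x\in[0,1]$.

The cosine integrates to zero on $[0,\delta]$, so
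$$U^2=-\frac{\pi^2}2\int_0^1\!\!\int_0^1\cos(\pi x)\cos(\pi y)\,(a(x\delta)-a(y\delta))^2\,dx\,dy.$$
With $|x-y|$ in place of the squared difference, the right side equals $\int_0^1\sin^2(\pi x)\,dx=1/2$. Dominated convergence gives $E[w(X_0)U^2]=D(\delta)/2+o(\delta)$. Together with (19), this proves (6). ∎

## Appendix B: Models That Are Not Certifiable

Suppose that (15) fails, and put $s=S(0)$. Choose a finite $q'\le q$, a frequency $\omega_0>0$ and $\rho>1$ such that $\hat S(\omega_0)>\rho S(\omega_0)$. Here $\hat S,\hat\tau,\hat\sigma$ are given by (5) with parameters $s,q'$.

*Step 1: A switching error.* Let $\beta(t)$ be a stationary symmetric two-state Markov process with values $\beta_1=1/(\rho\hat\tau)$ and $\beta_2=\rho/\hat\tau$. With an independent Brownian motion $W$, let $a$ be the stationary solution of
$$da=-\beta a\,dt+\sqrt{2\hat\sigma^2\beta}\,dW.$$
The pair $(\beta,a)$ is reversible for the product of the uniform law and $\mathcal N(0,\hat\sigma^2)$. Given $\beta$, the error is Gaussian with covariance $\hat\sigma^2\exp(-|\int_t^{t'}\beta|)$. Its Cameron-Martin norm gives the conditional variance
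$$\operatorname{Var}_\beta\int_0^Tha\,dt=\sup_{m\in H^1}\Big\{\int_0^T\Big(2hm-\frac{\beta m^2+m'^2/\beta}{2\hat\sigma^2}\Big)dt-\frac{m(0)^2+m(T)^2}{2\hat\sigma^2}\Big\}.\tag{20}$$

For $m\in H^1[0,\pi]$, $k\in\mathbb Z$ and $\omega>0$, define
$$\ell(y,z)=\min_{\beta_1\le\beta\le\beta_2}\frac{\beta y^2+z^2/\beta}{2\hat\sigma^2},\qquad J_\omega(m)=\frac1\pi\int_0^\pi\ell(m,\omega m')\,dx,$$
$$c_k(m)=\frac1\pi\int_0^\pi m\cos(kx)\,dx,\qquad B(\omega)=\sup_{m\ne0}\frac{2c_1(m)^2}{J_\omega(m)}.$$
The function $\ell$ lies between $\rho^{-1}(y^2/s+z^2/q')$ and $y^2/s+z^2/q'$. Parseval's identity gives $\hat S\le B\le\rho\hat S$. Therefore $R=\sup_{\omega>0}B/S$ is finite and exceeds $\rho$, while the upper limits of $B/S$ at $0$ and $\infty$ are at most $\rho$.

Take $h=\cos\omega t$ in (20). Each half-period $\delta=\pi/\omega$ contributes at most $\delta\sup_m(2c_1-J_\omega)\le\delta B(\omega)/2$. The integrand is also at most $\rho s$ pointwise. Uniformly in $\beta$, the conditional variance is thus at most $TB(\omega)/2+O(1)$ for $\omega>0$, and at most $T\rho s$ for $\omega=0$. Both the PSD and the TSD of $a/\sqrt R$ are therefore at most $S$.

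*Step 2: A consequence of tail bounding.* Suppose that $S$ tail-bounds $a/\sqrt R$. Scaling the weights in (1) to infinity shows that $\operatorname{Var}_\beta\le R\operatorname{Var}_S$ almost surely, for each $h$. The conditional variance depends continuously on $t\mapsto\int_0^t\beta$ in the uniform norm. In this sense, the switching process approximates any measurable function $[0,T]\to[\beta_1,\beta_2]$ with positive probability. The inequality therefore holds for every such function $\beta$.

Extend $m$ evenly and $2\pi$-periodically. Insert $m(\omega t)$ in (20), with $\beta(t)$ attaining the minimum in $\ell$, and with
$$h(t)=\sum_{|k|\le N}\frac{c_k(m)}{RS(k\omega)}e^{ik\omega t}.$$
Put $\Sigma=\sum_{|k|\le N}c_k^2/(RS(k\omega))$. Dividing by $T\to\infty$ and using (4) gives $2\Sigma-J_\omega(m)\le\Sigma$. Hence
$$\sum_{k\in\mathbb Z}\frac{c_k(m)^2}{S(k\omega)}\le R\,J_\omega(m)\quad\text{for all }m\text{ and }\omega>0.\tag{21}$$

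*Step 3: Contradiction.* By the definition of $R$, there are $\omega_j$ and $m_j$ with $c_1(m_j)=\frac12$ and $RS(\omega_j)J_{\omega_j}(m_j)\to\frac12$. Along a subsequence, $\omega_j\to\omega\in(0,\infty)$. The terms $k=\pm1$ exhaust (21) in the limit, so every other $c_k(m_j)$ tends to zero. The $m_j$ are bounded in $H^1$. They therefore converge to $\cos x$, uniformly and weakly in $H^1$.

The function $\ell$ is continuous and nonnegative. It is convex in $z$, as a partial minimum of a function jointly convex in $(z,\beta)$. Weak lower semicontinuity [18] gives
$$RS(\omega)J_\omega(\cos)\le\tfrac12.$$
Consider the subinterval of $(0,\pi/2)$ where $\beta_1<\omega\tan x<\beta_2$. There, for $m$ close to $\cos$ in $C^1$, the minimum in $\ell$ is interior and
$$\ell(m,\omega m')=-\omega(m^2)'/2\hat\sigma^2.$$
This is an exact derivative. Adding to $\cos x$ a small smooth nonnegative bump supported inside the subinterval leaves $J_\omega$ unchanged and makes $c_1>\frac12$. This contradicts (21).

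So $S$ does not tail-bound $a/\sqrt R$. Some linear combination of samples must then have, with positive probability, a conditional variance larger than its model variance. This combination violates (2) for all large $x$. ∎

## Appendix C: Upper Bound on the Inflation

Merging equal time constants, we may assume (16). Let $Q$ be a law for $X$ whose density $Z$ is bounded above and below by positive constants. Put $H=H(Q)$ and $m(t)=E_Qa(t)$. With $\tilde m$ the Fourier transform, write
$$\mathcal I[w]=\frac1{2\pi}\int w(\nu)|\tilde m(\nu)|^2d\nu.$$
Theorem 1 and (13) give $\int hm\,dt\le H+\frac12\operatorname{Var}_{\hat S}\int ha\,dt$ for all test functions $h$, where $\hat S$ has parameters $S(0),q$. By duality, $m\in H^1(\mathbb R)$ and
$$\mathcal I[1/S(0)+\nu^2/q]\le2H.\tag{22}$$
We show below that, for each $\omega>0$,
$$\mathcal I[\nu^2/(\nu^2+\omega^2)]\le\pi^2S^\star(\omega)H.\tag{23}$$

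This suffices. By (16), $d_jS(z_j)\le2$. Adding (22) and the multiples $d_j$ of (23) at $\omega=z_j$ gives $\mathcal I[1/S]\le2\kappa H$, with $\kappa=1+\pi^2(n-1)$. For $Y=\sum h_ia(t_i)$, the Cauchy-Schwarz inequality then gives
$$E_QY\le\sqrt{2\kappa H\operatorname{Var}_SY}\le H+\tfrac\kappa2\operatorname{Var}_SY.$$
The supremum of $E_QY-H$ over such $Q$ is $\ln Ee^Y$, by the Gibbs variational principle. Thus $\kappa S$ tail-bounds $a$.

*Step 1: Localizing the entropy.* For $I=[r,r']$, let $Z_I$ be the conditional expectation of $Z$ given the path on $I$. Let $Z_r=E[Z\mid X_r]$. Define the cost
$$\mathcal A(I)=E_Q\big[\ln Z_I-\tfrac12\ln Z_r-\tfrac12\ln Z_{r'}\big].$$
It is nonnegative by monotonicity of relative entropy. For consecutive intervals $I_k$, divide $\prod Z_{I_k}$ by the product of the $Z_r$ at the interior junctions. By the Markov property, this is a probability density. Applying (13) to its logarithm gives $\sum\mathcal A(I_k)\le H$. Averaging over the offset of a regular grid, we obtain
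$$\int\mathcal A([t,t+r])\,dt\le rH.\tag{24}$$

*Step 2: Stretching an interval to a half-period.* Let $\delta=\pi/\omega$ and $0<r<\delta$. For odd $N$, put $\epsilon=(\delta-r)/2N$. Given $t$, build a law $Q'$ for paths on $[0,\delta]$ from the following pieces:

- $N$ copies of the $Q$-law on $[t-r/2-\epsilon,\,t-r/2]$, run alternately forward and backward;
- one copy of the $Q$-law on $[t-r/2,\,t+r/2]$;
- $N$ copies of the $Q$-law on $[t+r/2,\,t+r/2+\epsilon]$, run alternately forward and backward.

Adjacent pieces have the same marginal at their junction. We join them conditionally independently, given the state there. By reversibility, the density of $Q'$ has the product form of Step 1. Its cost $\mathcal A'(t)$ on $[0,\delta]$ is therefore the sum of the costs of the pieces. By (24), $\int\mathcal A'(t)\,dt\le\delta H$.

Let $\rho_0,\rho_\delta$ be the densities of the end marginals of $Q'$. Jensen's inequality gives
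$$\exp\big(E_{Q'}\Phi-\mathcal A'(t)\big)\le\langle\sqrt{\rho_0},\mathcal T_\Phi\sqrt{\rho_\delta}\rangle\le\|\mathcal T_\Phi\|.$$
Use the second bound in (7) and optimize over $\theta$:
$$\Big(E_{Q'}\int_0^\delta\cos(\omega t')a(t')\,dt'\Big)^2\le\delta S^\star(\omega)\mathcal A'(t).$$
As $N\to\infty$, the mean path under $Q'$ becomes constant on each of the two outer parts. After integration by parts, the expectation tends to
$$-\frac1\omega\int_{-r/2}^{r/2}\cos(\omega t')\,m'(t+t')\,dt'.$$
Integrate over $t$, and use Fatou's lemma and Plancherel's theorem. With $y=\omega r/2$,
$$\mathcal I[G(\nu/\omega,y)^2]\le\pi^2S^\star(\omega)H,\qquad G(x,y)=2x\int_0^y\cos z\cos(xz)\,dz.\tag{25}$$

*Step 3: Averaging over $y$.* Put $u=x^2$ and
$$\Pi(u)=\frac{\sin\pi x}{\pi x(1-u)}=\prod_{k\ge2}\Big(1-\frac u{k^2}\Big).$$
Direct integration gives, for $u\ne1$,
$$\frac2\pi\int_0^{\pi/2}G(x,y)^2dy=\frac{u\,[\,u+1-(5u-1)\Pi(u)\,]}{(u-1)^2}.$$
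This is at least $u/(1+u)$ provided that $(1+u)(5u-1)\Pi(u)\le4u$. We check three ranges.

- For $u\le1/5$, the left side is nonpositive.
- For $u\ge4$, it suffices to use $|\Pi(u)|\le1/(2\pi(u-1))$.
- For $1/5<u<4$, the function $\ln[(1+u)(5-1/u)\Pi(u)/4]$ is a sum of concave functions. At $u=1$ it vanishes, and its derivative is $\frac12+\frac14-\sum_{k\ge2}(k^2-1)^{-1}=0$. It is therefore nonpositive.

Averaging (25) over $y\in(0,\pi/2)$ now proves (23). ∎

## Appendix D: Lower Bound on the Inflation

We construct an error in which one rare event excites $n$ frequency bands at once. For large $\lambda$ and $1\le i\le n$, let
$$A_i=\lambda^{1-i},\qquad\beta_i=A_i^{-2},\qquad S_i(\omega)=\frac{2\beta_i}{\omega^2+\beta_i^2},\qquad S=\sum_iS_i.$$
Let $\xi$ be a GMP with unit variance and unit time constant. Let $\varphi_1=0$. For $i\ge2$, let $\varphi_i$ be a stationary Brownian motion on the circle with variance rate $\beta_i^2/2M^2$. All these processes are independent. Fix a smooth odd function $\gamma$ with $|\gamma|\le2$, $|\gamma'|\le1$ and $\gamma(1)=1$. Define
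$$a=\sum_ia_i,\qquad a_i=A_i\,M\gamma(\xi/M)\cos\varphi_i.$$

*Step 1: The TSD.* Fix $\omega$ and put $w_i=\beta_i^2/(\omega^2+\beta_i^2)$. Split $a=b_1+b_2$, with $b_1=\sum w_ia_i$. By Corollary 1, $M\gamma(\xi/M)$ is tail-bounded by the PSD $2/(1+\omega^2)\le2$. Conditioning on the phases shows that the TSD of $b_1$ at zero is at most
$$s=2\Big(\sum_iw_iA_i\Big)^2\le\sum_i2w_i^2A_i^2+O(\lambda^{-1})S(\omega).$$
Here we used $2w_iA_i^2=S_i(\omega)$. Since $1-w_i\le1-w_1$, the volatility of $b_2$ is at most
$$q=2\Big(\sum_i(1-w_i)A_i\Big)^2+\sum_{i\ge2}2\beta_i(1-w_i)^2\le\big(1+O(\lambda^{-1})\big)\sum_i2\beta_i(1-w_i)^2.$$

For $\omega>0$, apply Lemma 2 with $u=\theta\cos\omega t$ and $v=-\theta\omega^{-1}\sin\omega t$. The boundary term is bounded, so $S^\star(\omega)\le s+q/\omega^2$. At $\omega=0$ we have $a=b_1$, so $S^\star(0)\le s$. Finally,
$$2w_i^2A_i^2+2\beta_i(1-w_i)^2/\omega^2=S_i(\omega).$$
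Thus $S^\star\le(1+O(\lambda^{-1}))S$, uniformly in $\omega$ and $M$. Consequently $\kappa'S$ tail-bounds $a$ for every $M$, with $\kappa'=(1+O(\lambda^{-1}))\kappa_n$.

*Step 2: The rare event.* Let $p$ be a real trigonometric polynomial with zero mean and $|p|<1$. Its mean square $\bar p$ can be made arbitrarily close to one, using Fejér means of a square wave. Put $\omega_i=\beta_i/\sqrt\lambda$.

Define a law $Q$ on $[0,T]$ as follows. Shift $\xi$ by the constant $M$. For $i\ge2$, start $\varphi_i$ uniformly in $[0,1/M]$ and add the path $\arccos p(\omega_it)$. The Cameron-Martin formula gives
$$\lim_{M\to\infty}\frac{H(Q)}{M^2}=\frac12+T\Big(\frac14+O(\lambda^{-1})\Big).$$
Under $Q$, the ratio $a(t)/M$ is bounded and converges in probability to
$$m(t)=1+\sum_{i\ge2}A_i\,p(\omega_it).$$
Apply (13) to $Y=M\int_0^Tha\,dt$, with
$$h(t)=\frac1{2n}\Big(1+\sum_{i\ge2}A_i^{-1}p(\omega_it)\Big),$$
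and use $\ln Ee^Y\le\frac12\kappa'\operatorname{Var}_SY$.

For large $\lambda$, the frequencies in $h$ are distinct. As $\lambda\to\infty$, we have $S(0)\to2$ and $S(k\omega_i)/A_i^2\to2$ for each fixed $k\ne0$. Divide by $M^2T$, and let $M$, $T$ and $\lambda$ tend to infinity in that order. With $N=1+(n-1)\bar p$, (4) gives
$$\frac N{2n}\le\frac14+\frac{\kappa_nN}{4n^2}.$$
Letting $\bar p\to1$ yields $\kappa_n\ge n$. ∎
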